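# Strength in Numbers: Minimax Rates for Weak Supervision over Every Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much weak supervision helps when it comes from many tasks on a common pool of inputs. The learner has $n$ labels for a strong task and $m\ge n$ labels for each of $T$ weak tasks. All tasks come from one population and share an unknown feature map. For every nontrivial class of feature maps and binary prediction heads, we identify the minimax excess risk up to factors polylogarithmic in $n$ and $T$. The answer is combinatorial: it counts the cells that can be shattered in a grid of tasks by inputs. No diversity or Lipschitz assumption is needed. The formula yields fast rates in problems where uniform convergence fails, shows that every intermediate exponent is the minimax rate of some noiseless problem, and gives a rule for dividing a labeling budget.

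## 1 Introduction

When labels for the task of interest are scarce, it is standard to learn features from cheaper labels first. Robinson, Jegelka and Sra [1] showed that this can improve the learning rate. Suppose the weak task is learnable with exponent $\alpha$ and there are $n^\beta$ weak labels. Under the central condition and a Lipschitz relation between the tasks, they bound the excess risk on the strong task by $\widetilde O(n^{-1}+n^{-\alpha\beta})$.

That result is a sufficient condition for one algorithm. It leaves open whether the intermediate rates are real, and what happens for classes outside the Lipschitz assumption. Its authors also raise the problems of several weak sources, reuse of features across tasks, and budget allocation. Behind all of these is one question.

> *For a given class of feature maps and heads, what is the best error achievable with given amounts of weak and strong data?*

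We answer it when the weak and strong tasks are drawn from a common population and have the same input distribution. Take $a$ classifiers that share a feature map, evaluate them on $b$ common inputs, and record the results in an $a\times b$ table. Let $V(a,b)$ be the largest number of cells that such tables can shatter. If the heads include the zero classifier, the minimax excess risk is, up to logarithmic factors,

$$\frac{V(T,n)}{Tn}\;+\;\max_{a\le T,\ ab\le mT}\frac{V(a,b)}{mT}.$$

A small change to the first term removes the condition on the heads. The first term is the cost of passing to a new task, and the second is the cost of learning the weak tasks.

The second term is unexpected. Different weak tasks may never be observed at the same input, yet the difficulty of learning from these scattered observations is determined by complete rectangles of the same area. The analogous statement for uniform convergence is false. Our main technical step is a chaining argument that moves through such rectangles, doubling the number of tasks and halving the number of inputs each time.

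Our contributions are as follows.

- We prove upper and lower bounds that match up to logarithms for each individual class, in all three sample sizes, under the central condition (Theorem 7).
- We show that the same dimension gives a slow rate with no assumption on the labels (Theorem 8).
- We compute the rate for several classes. In particular, $n^{-1}+n^{-\alpha\beta}$ is a minimax rate for every $\alpha\in(0,1]$.
- We show that spreading a weak-label budget over many tasks, with $n$ labels each, is nearly optimal among all allocations with $m\ge n$.

### 1.1 Examples of Many Weak Tasks

**Tags.** Each hashtag defines a noisy binary task on a collection of images. The strong task is a new concept with a few expert labels.

**Crowds and users.** Each person applies a private criterion to items from a shared catalogue. The strong task is to predict the judgments of a new person.

**Exclusive categories.** A taxonomy splits the inputs into disjoint categories, and each task asks about one of them. We will see that this structure alone produces a square-root rate without any noise.

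## 2 Weakly Supervised Learning

The input space $\mathcal X$ is countable and all distributions are discrete. No bound depends on $|\mathcal X|$. Logarithms are natural, and $c$ is a universal constant that may change from line to line.

Let $\mathcal G$ be a class of feature maps $g:\mathcal X\to\mathcal Z$, and let $\mathcal F$ be a class of heads $f:\mathcal Z\to\{0,1\}$. Each $g$ determines a hypothesis class $\mathcal F\circ g$. We use only the family $\mathbb H=\{\mathcal F\circ g:g\in\mathcal G\}$, so, following Baxter [2], we allow $\mathbb H$ to be any family of classes $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. We assume throughout that it is *nontrivial*: some $\mathcal H\in\mathbb H$ has at least three members.

An *instance* consists of a class $\mathcal H\in\mathbb H$, a distribution $\mu$ on $\mathcal H$, a distribution $P$ on $\mathcal X$, and noise rates $\nu_t(h,x)\le(1-\kappa)/2$, where $\kappa\in(0,1]$. The learner knows $\mathbb H$ and $\kappa$, but not the instance.

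Classifiers $h_0,h_1,\dots,h_T$ are drawn independently from $\mu$. An example for task $t$ is a pair $(X,Y)$, where $X\sim P$ and $Y$ is $h_t(X)$ flipped with probability $\nu_t(h_t,X)$. The learner receives $m$ independent examples from each *weak task* $t=1,\dots,T$, and $n$ from the *strong task* $t=0$. We assume $T\ge1$ and $m\ge n\ge1$, and write $M=mT$ for the total number of weak labels.

Let $\mathrm{err}_0$ denote the classification error on the strong task. The minimax excess risk, over possibly randomized learners, is

$$R_\kappa=\inf_{\hat h}\ \sup_{\text{instances}}\ \mathbb E\big[\mathrm{err}_0(\hat h)-\mathrm{err}_0(h_0)\big].$$

The case $\kappa=1$ is noiseless, and $R_1\le R_\kappa$.

### 2.1 The grid dimension

**Definition 1 (Grid dimension).** A set $S\subseteq[a]\times[b]$ is *shattered* at $x_1,\dots,x_b$ if for every $\sigma\in\{0,1\}^S$ there are a class $\mathcal H\in\mathbb H$ and members $h_1,\dots,h_a\in\mathcal H$ with
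$$h_i(x_j)=\sigma_{ij}\qquad\text{for all }(i,j)\in S.$$
Let $V(a,b)$ be the largest size of a set shattered at some $x_1,\dots,x_b$.

The *anchored* dimension $V^\circ(a,b)$ adds one requirement. There must be a vector $z\in\{0,1\}^b$, the same for every $\sigma$, such that the class $\mathcal H$ also contains a classifier taking the values $z$ at $x_1,\dots,x_b$.

If every class contains the zero classifier, then $V^\circ=V$. Define

$$\Phi=\Phi(T,m,n)=\frac{V^\circ(T,n)}{Tn}+\max_{a\le T,\ ab\le M}\frac{V(a,b)}{M}.\tag{1}$$

An input on which two members of one class disagree gives a shattered column. Hence $V^\circ(T,n)\ge T$ and

$$\Phi\ge 1/n.\tag{2}$$

## 3 Excess Risk Analysis

Our main result can be summarized in one line.

**Theorem 2 (Informal).** *For every nontrivial family and every fixed $\kappa$, the minimax excess risk is $\Phi$ up to factors polylogarithmic in $n$ and $T$.*

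With strong labels alone, the noiseless minimax error is of order $V(1,n)/n$ [3, 4]. So, up to logarithms, weak supervision helps exactly when $\Phi$ is smaller than this.

### 3.1 Relating weak and strong tasks

The tasks are related only through the common class $\mathcal H$, the common population $\mu$, and the common input distribution $P$. These replace the Lipschitz relation in [1], and neither model contains the other. The population may be degenerate, and the weak tasks may be noisier than the strong one.

**The central condition.** For the zero-one loss, our noise assumption is the $\eta$-central condition [5] for $h_t$ against all classifiers. At an input with flip probability $\nu$, that condition reads $(1-\nu)e^{-\eta}+\nu e^{\eta}\le1$. This is $\nu\le(1-\kappa)/2$ with $\kappa=\tanh(\eta/2)$.

**Reduction to a random instance.** A learner assigns a probability of predicting $1$ to each of countably many pairs of a dataset and a test input. Learners therefore form a compact convex set in the product topology, and the risk at each instance is affine and continuous on this set. By the minimax theorem [6], it suffices to bound the Bayes risk for every finitely supported prior on instances. Fix such a prior.

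For a bit $A$ and a collection of random variables $\mathcal E$, write
$$\operatorname{var}(A\mid\mathcal E)=\mathbb E\big(A-\mathbb E[A\mid\mathcal E]\big)^2 .$$
This is the least mean squared error of any randomized predictor based on $\mathcal E$. The best guess of $A$ is wrong with probability at most $2\operatorname{var}(A\mid\mathcal E)$. We write $H$ and $I$ for entropy and mutual information. An input is *fresh* if, given the instance, it is drawn from $P$ independently of the other variables under discussion. Below, $X$ is a fresh input.

The argument has four steps.

1. The weak classifiers have an accurate summary of low entropy (Proposition 3).
2. The existence of this summary lets the actual weak data predict the weak tasks (Proposition 4).
3. These predictions leave little entropy in the strong task (Proposition 5).
4. Conversely, any accurate learner forces every grid to have low entropy (Proposition 6).

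### 3.2 Generalization Bounds for Every Class

By (2), the upper bound is trivial for $n<8$. In Propositions 3–5 we assume $n\ge8$, and set
$$L=\log n,\qquad \Lambda=\lfloor\log_2(T+1)\rfloor+1,\qquad m'=\lfloor m/2\rfloor.$$
Let $D_t$ be the first $m'$ examples of weak task $t$. Let $U$ be the list of all remaining weak inputs, with their labels discarded. It contains at least $M/2$ inputs. For the analysis only, continue the sequence with further independent draws $h_{T+1},h_{T+2},\dots$ from $\mu$, and let $D_{T+1}$ be $m'$ noiseless examples of $h_{T+1}$.

**Proposition 3 (A short summary).** *There is a random variable $\Xi$, determined by $U$ and $h_1,h_2,\dots$, such that for all $1\le t\le T+1$,*
$$H(\Xi\mid U)\le 3\Lambda LM\Phi,\qquad \operatorname{var}\big(h_t(X)\mid U,\Xi,X\big)\le 24\Lambda^2L\Phi .$$

The summary consists of complete rectangles with $2^j$ tasks and about $M/2^{j+2}$ inputs. We predict the tasks of each rectangle using our predictions for those of the previous one. Losing a constant factor at each step would cost a power of $T$. The proof shows that root mean squared errors only add.

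The learner never sees $\Xi$. Because its entropy is small, however, an average weak label cannot reveal much about it, and this is enough.

**Proposition 4 (Weak learning).** *Let $\varepsilon_t=\operatorname{var}(h_t(X)\mid U,D_1,\dots,D_t,X)$ and $\bar\varepsilon=\frac1T\sum_{t=1}^{T+1}\varepsilon_t$. Then*
$$\bar\varepsilon\le101\,\kappa^{-2}\Lambda^2L\Phi .$$

**Proposition 5 (Strong learning).** *Let $\mathcal D$ be all the data available to the learner. Then*
$$\operatorname{var}\big(h_0(X)\mid\mathcal D,X\big)\le\kappa^{-2}L\,(3\Phi+2\bar\varepsilon).$$

The usual VC lower bound puts the distribution on a shattered set. We cannot do that here, since tasks and inputs are drawn independently. The learner also sees cells outside the shattered set, and these may reveal the cells inside it. We instead show that a grid of high entropy must be hard to predict at some sampling density.

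**Proposition 6 (Lower bounds).** *For all $m\ge n\ge1$, and all $a\le T$ with $ab\le M$,*
$$V^\circ(T,n)\le c\,Tn\,R_1\log^3(2n),\qquad V(a,b)\le c\,M R_1\log^2(2n).$$

Together these propositions give the characterization.

**Theorem 7 (Main result).** *There is a universal constant $c$ such that, for every nontrivial family $\mathbb H$, all $T\ge1$, all $m\ge n\ge1$, and all $\kappa\in(0,1]$,*
$$\frac{\Phi}{c\log^3(2n)}\;\le\;R_\kappa\;\le\;\frac{c}{\kappa^4}\,\log^2(2T)\,\log^2(2n)\;\Phi .$$

The logarithmic factors depend on neither $\mathbb H$ nor $m$.

We can also drop the central condition. In the *agnostic* problem, a task $\tau$ is an arbitrary conditional distribution of $Y\in\{0,1\}$ given $X$. All $T+1$ tasks are drawn independently from one population, and they still share $P$. Let $R_{\rm agn}$ be the minimax expected error in excess of $\inf_{\mathcal H\in\mathbb H}\mathbb E_\tau\inf_{h\in\mathcal H}\mathrm{err}_\tau(h)$.

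**Theorem 8 (Slow rates).** *For every nontrivial family, all $T\ge1$ and all $m\ge n\ge1$,*
$$\frac{\Phi}{c\log^3(2n)}\le R_{\rm agn}\le c\log(2T)\log(2n)\sqrt{\Phi+1/T}.$$

## 4 Learning Rates for Specific Classes

Theorem 7 turns the computation of a minimax rate into a counting problem. In this section $\kappa$ is fixed, and tildes hide factors polylogarithmic in the sample sizes and the stated parameters. The counts are in Appendix B.

### 4.1 Fast rates

**Corollary 9 (Linear heads).** *Let $\mathcal X=\mathbb Q^p$, let $\mathcal G$ be the linear maps into $\mathbb R^k$, and let the heads be $\mathbb 1\{\langle w,z\rangle>0\}$. If $k\le T$, $k\le n\le p$ and $kp\le M$, then*
$$R_\kappa=\widetilde\Theta\Big(\frac kn+\frac kT+\frac{kp}{M}\Big).$$

### 4.2 Intermediate rates

Weak labels give a polynomial rate whenever the heads have finite VC dimension, however large the feature space is.

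**Corollary 10 (General heads).** *Suppose each $\mathcal H\in\mathbb H$ has VC dimension at most $d$, and their union has VC dimension at most $C$. Then*
$$R_\kappa=\widetilde O\Big(\frac1n+T^{-1/d}+\Big(\frac CM\Big)^{1/(d+1)}\Big).$$

For exclusive categories this is tight. Let $\mathcal X=\mathbb N$, and let $\mathcal G$ consist of the maps $g:\mathbb N\to\{0,1,2,\dots\}$ for which each category $g^{-1}(i)$, $i\ge1$, is a union of at most $s$ intervals. The heads are $\mathbb 1\{z=i\}$ for $i\ge1$.

**Corollary 11 (Exclusive categories).** *If $n\le m\le s\le M$, then $R_\kappa=\widetilde\Theta\big(1/n+\sqrt{s/M}\big)$.*

Quadratic growth in the number of weak labels is a sufficient condition for fast rates in the main example of [1]. Here it is necessary as well: up to logarithms, the rate $1/n$ requires $M\gtrsim sn^2$, even without noise.

Feature transfer by empirical risk minimization can fail completely in this range. Let $P$ be uniform on $[N]$ with $N\gg M^2$, and let every task be the noiseless indicator of $[N]$. With high probability the weak inputs are distinct. Consider the map that sends the inputs of task $t$ to category $t$ and everything else to $0$. It fits all the weak data, but every head on it has error at least $1-m/N$.

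**Corollary 12 (Every exponent occurs).** *For every $\alpha\in(0,1]$ and integer $C\ge8$, there is a family on $C$ inputs such that, whenever $n\le C/2$, $T\le C$ and $m\ge Cn$,*
$$R_\kappa=\widetilde\Theta\big(n^{-1}+T^{-\alpha}\big),$$
*while strong labels alone leave minimax error at least $1/4$.*

With $T=n^\beta$ this is $n^{-1}+n^{-\alpha\beta}$, the shape of the upper bound in [1].

### 4.3 Dividing a budget

**Corollary 13 (Breadth before depth).** *Suppose every class contains the zero classifier and $n$ divides $M$. Then $\Phi(M/n,n,n)\le2\,\Phi(T,m,n)$.*

Labeling each weak task more heavily than the strong task therefore never improves the minimax risk by more than logarithmic factors, compared with spending those labels on additional tasks.

## 5 Related Work

**Learning to learn.** The random-task model is due to Baxter [2]. His bounds, and those of Maurer, Pontil and Romera-Paredes [7], rest on uniform convergence and charge the complexity of the representation to the number of tasks. The closest characterization we know is that of Aliakbarpour et al. [8], who allow each task its own input distribution. They characterize multitask learning by the VC dimension of the functions $(t,x)\mapsto f_t(g(x))$, and use reductions to characterize metalearning in certain regimes. That dimension does not govern our setting. In Corollary 11 it is at least $sT\ge M$, while the minimax risk can be arbitrarily small. Yang, Hanneke and Carbonell [9] assume a common input distribution and study estimation of the task distribution over a known VC class.

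**Task diversity.** Du et al. [10] and Tripuraneni, Jordan and Jin [11] obtain bounds that pool all weak labels, provided the weak tasks are diverse enough. Xu and Tewari [12] show that diversity can require exponentially many tasks for nonlinear heads. These works protect a worst-case target, whereas our target is random.

**Learning on product spaces.** Srebro, Alon and Jaakkola [13] bound the error of collaborative prediction by counting low-rank sign patterns, and Corollary 9 uses the same count. Livni and Mansour [14] and Coregliano and Malliaris [15] study learnability on product spaces through the VC dimension of slices. Corollary 10 is an upper bound in that spirit. Obtaining the rate of each individual class requires the full function $V(a,b)$.

**Information-theoretic methods.** Bounding Bayesian learning curves through entropy and Sauer's lemma goes back to Haussler, Kearns and Schapire [16]. Our use of posterior samples with Pinsker's inequality follows Russo and Van Roy [17]. The lower bound combines the heavy-point construction of Ehrenfeucht et al. [4] with the area identity from coding theory [18]. To our knowledge, the chaining argument in Proposition 3 and the characterization in Theorem 7 are new.

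## 6 Discussion

In this model, the value of weak supervision is determined by how much of a task-by-input grid can be shattered. Linear growth of that quantity gives fast rates, and superlinear growth gives intermediate ones.

Several questions remain. Our learner is obtained from the minimax theorem, and we make no claim about computation. We have not optimized the logarithms or the dependence on $\kappa$. The agnostic bounds do not match. The characterization is for binary labels and $m\ge n$, and very small weak samples are known to behave differently [8]. Finally, it would be useful to interpolate between a common input distribution and unrelated ones.

## Appendix A. Proofs for Section 3

The standard facts (T1)–(T5) and Lemma 14 are collected in Appendix C. We repeatedly use that the classifiers $h_t$ are exchangeable, and that so are the inputs.

### Proof of Proposition 3

Put $K=3LM\Phi$. If $a\le2T$ and $ab\le M$, splitting the rows into two groups gives $V(a,b)\le2M\Phi$. By (T3) and (2), the table of $a$ of our classifiers on $b$ inputs then has conditional entropy, given those inputs, at most
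$$2M\Phi L+M/n\le K.\tag{3}$$

For $0\le j<\Lambda$, let *level $j$* be the set of indices $2^j\le t<2^{j+1}$. These levels cover $1,\dots,T+1$, and each has at most $2T$ elements. Let $b_j=\lfloor M/2^{j+2}\rfloor$. Since $m\ge8$, we have $b_j\ge M/2^{j+3}$. Also $\sum_jb_j\le M/2$, so we can fix disjoint sublists $U_j$ of $U$ with lengths $b_j$.

For $t$ in level $j$, let $\Xi_t=h_t(U_j)$. Let $\Xi$ be the collection of all the $\Xi_t$. By (3), $H(\Xi\mid U)\le\Lambda K$, which is the first claim. Define
$$w_j=\max_{t\in\text{level }j}\operatorname{var}\big(h_t(X)\mid U_{\le j},\Xi_{\le t},X\big).$$
We will prove
$$w_0\le4K/M,\qquad \sqrt{w_{j+1}}\le\sqrt{w_j}+\sqrt{8K/M}.\tag{4}$$
These give $w_j\le8\Lambda^2K/M=24\Lambda^2L\Phi$, which implies the second claim.

**Level zero.** Let $A=h_1(U_0)$. Lemma 14, without noise, and the chain rule give
$$\sum_i\operatorname{var}(A_i\mid U_0,A_{<i})\le H(A\mid U_0)/2\le K/2.$$
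Exchanging the $i$th input with $X$ shows that each term is at least $w_0$. Thus $w_0\le K/(2b_0)\le4K/M$.

**From level $j$ to level $j+1$.** Write $\bar x=U_{j+1}$. In this part, $t$ ranges over level $j$. Set
$$A_t=h_t(\bar x),\qquad\mathcal E_t=(U_{\le j},\bar x,\Xi_{\le t}).$$
Using an independent random seed for each $t$, draw $\hat A_t$ from the conditional law of $A_t$ given $\mathcal E_t$. Read the table $\hat A$ row by row, and let
$$\mathcal P_{ti}=(\bar x,\hat A_{<t},\hat A_{t,<i}),\qquad q_{ti}=\mathbb E[\hat A_{ti}\mid\mathcal P_{ti}].$$
Let $A$ be the table with rows $A_t$. By the chain rule and (3),
$$\sum_{t,i}I(A;\hat A_{ti}\mid\mathcal P_{ti})\le H(A\mid\bar x)\le K.$$
There are $2^jb_{j+1}\ge M/16$ cells. Fix a cell $(t,i)$ whose term is at most $16K/M$, and put
$$\beta=\mathbb E(\hat A_{ti}-q_{ti})^2,\qquad\delta=\sqrt{8K/M}.$$

*Claim 1: $w_{j+1}\le\beta$.* Write $q_{ti}=\varphi(\bar x,\hat A_{<t},\hat A_{t,<i})$. Given $\mathcal E_t$ and the earlier seeds, $\hat A_{<t}$ is fixed and $\hat A_t$ has the same law as $A_t$. Hence
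$$\beta=\mathbb E\big(h_t(x_i)-\varphi(\bar x,\hat A_{<t},h_t(x_{<i}))\big)^2 .$$
The rows $\hat A_{<t}$ are functions of $U_{\le j}$, $\bar x$, $\Xi_{<t}$ and the seeds. They involve no classifier with index $t$ or larger. We may therefore replace $h_t$ by $h_s$, for any $s$ in level $j+1$, and then replace $x_i$ by $X$ throughout. The result is a randomized predictor of $h_s(X)$ from $(U_{\le j+1},\Xi_{\le s},X)$ with mean squared error $\beta$. This proves the claim.

*Claim 2: $\sqrt\beta\le\sqrt{w_j}+\delta$.* Define $v,u\ge0$ by
$$v^2=\operatorname{var}(A_{ti}\mid\mathcal E_t),\qquad u^2=\mathbb E(A_{ti}-q_{ti})^2.$$
The input $x_i$ is fresh for $(U_{\le j},\Xi_{\le t})$, so $v^2\le w_j$. The quantity $q_{ti}$ is a function of $\mathcal E_t$ and the seeds, so $u\ge v$. Since $A_{ti}-q_{ti}$ is a function of $(A,\mathcal P_{ti})$, Cauchy–Schwarz and (T1) give
$$\mathbb E\big[(A_{ti}-q_{ti})(\hat A_{ti}-q_{ti})\big]=\mathbb E\Big[(A_{ti}-q_{ti})\big(\mathbb E[\hat A_{ti}\mid A,\mathcal P_{ti}]-q_{ti}\big)\Big]\le u\delta.$$
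Given $\mathcal E_t$, the bits $A_{ti}$ and $\hat A_{ti}$ are independent and identically distributed. Therefore
$$2v^2=\mathbb E(A_{ti}-\hat A_{ti})^2\ge u^2+\beta-2u\delta,$$
that is, $\beta\le2v^2+\delta^2-(u-\delta)^2$.

If $v\ge\delta$, then $(u-\delta)^2\ge(v-\delta)^2$, and so $\beta\le v^2+2v\delta$. If $v<\delta$, then $\beta\le2v^2+\delta^2\le(v+\delta)^2$. In both cases $\sqrt\beta\le v+\delta$.

The two claims prove (4). ∎

### Proof of Proposition 4

Order the examples $(X_{ti},Y_{ti})$ of $D_1,\dots,D_{T+1}$ task by task. Let $\mathcal E_{ti}$ consist of $U$, all earlier examples, and $X_{ti}$. The input $X_{ti}$ is fresh for $U$, $\Xi$ and the earlier examples. So Lemma 14 and Proposition 3 give
$$\varepsilon_t\le\operatorname{var}\big(h_t(X_{ti})\mid\mathcal E_{ti}\big)\le\frac{I(\Xi;Y_{ti}\mid\mathcal E_{ti})}{2\kappa^2}+\frac{48\Lambda^2L\Phi}{\kappa}.$$
By the chain rule, the information terms sum to at most $H(\Xi\mid U)\le3\Lambda LM\Phi$. Sum over $t$ and $i$, and divide by $Tm'\ge M/3$. Using $T+1\le2T$, we get
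$$\bar\varepsilon\le\frac{9\Lambda L\Phi}{2\kappa^2}+\frac{96\Lambda^2L\Phi}{\kappa}\le\frac{101\Lambda^2L\Phi}{\kappa^2}.\qquad∎$$

### Proof of Proposition 5

Let $\bar x=(x_1,\dots,x_n)$ be the strong inputs, and let $A_t=h_t(\bar x)$. For $1\le t\le T+1$, let $\hat A_{ti}$ be the best guess of $A_{ti}$ from $(U,D_{\le t},x_i)$, and put $Z_t=A_t\oplus\hat A_t$. Each coordinate of $Z_t$ equals $1$ with probability at most $2\varepsilon_t$. By (T2) with $s=1/n$,
$$H(Z_t)\le2nL\varepsilon_t+1.$$

Let $Q=H(A_0\mid U,D_{\le T},\bar x)$. For $2\le t\le T+1$, exchanging $h_0$ and $h_t$ gives
$$Q\le H(A_t\mid U,D_{<t},\bar x)\le H(A_t\mid\bar x,\hat A_{<t})\le H(\hat A_t\mid\bar x,\hat A_{<t})+H(Z_t).$$
Summing over these $T$ indices,
$$\begin{aligned}
TQ&\le H(\hat A_2,\dots,\hat A_{T+1}\mid\bar x,\hat A_1)+\sum_{t=2}^{T+1}H(Z_t)\\
&\le H(A_2,\dots,A_{T+1}\mid\bar x,A_1)+2\sum_{t=1}^{T+1}H(Z_t).
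\end{aligned}$$
Given $\bar x$ and $A_1$, the possible tables $(A_2,\dots,A_{T+1})$ form a class of VC dimension at most $V^\circ(T,n)$. By (T3), the first term is at most $LV^\circ(T,n)+T$. With (2), we obtain
$$Q/n\le L\Phi+5/n+4L\bar\varepsilon\le6L\Phi+4L\bar\varepsilon.$$

Let $Y_1,\dots,Y_n$ be the strong labels. Lemma 14, with $A_0$ as the summary, and the chain rule give
$$\sum_{i=1}^n\operatorname{var}(A_{0i}\mid U,D_{\le T},\bar x,Y_{<i})\le\frac{Q}{2\kappa^2}.$$
Exchanging $x_i$ with $X$ shows that each term is at least $\operatorname{var}(h_0(X)\mid\mathcal D,X)$. ∎

### Proof of Proposition 6

Write $r=R_1$ and $\lambda=\log(1/r)$. Random guessing gives $r\le1/2$.

Among three distinct classifiers, two are not complementary. So some class contains two members that agree at one input and disagree at another. Let $\mu$ be uniform on these members. Give the disagreement input mass $1/(2n)$, and the other input the remaining mass. The strong sample misses the disagreement input with probability at least $1/2$. Hence
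$$r\ge\frac1{8n},\qquad\lambda\le\log(8n).\tag{5}$$

**The first bound.** Take $S$, $x_1,\dots,x_n$ and $z$ attaining $V^\circ(T,n)$. Draw $\sigma$ uniformly from $\{0,1\}^S$. Let $h^\sigma_1,\dots,h^\sigma_T$ realize $\sigma$, and let $h^\sigma_*$ be a member of the same class with values $z$. Let $B$ be the random table with entries $h_i^\sigma(x_j)$.

Draw $I_0,\dots,I_T$ uniformly from $[T]$ and $J_0,\dots,J_n$ uniformly from $[n]$, all independently. Let $\mathcal E$ consist of the $I_t$ and the first column of $B$. Each row is selected with probability at least $1/2$, and the first column contains $T$ bits. Therefore
$$H(B_{I_0},\dots,B_{I_T}\mid\mathcal E)\ge(|S|/2-T)\log2.\tag{6}$$

For $p,q\in(0,1]$, retain each $t\in[T]$ with probability $p$ and each $i\in[n]$ with probability $q$, independently. Let $e(p,q)$ be the least error probability for guessing $B_{I_0J_0}$ from the following:

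- $\mathcal E$, the $J_i$, and the sets of retained indices;
- the complete rows $B_{I_t}$ for retained $t$;
- the entries $B_{I_0J_i}$ for retained $i$.

Apply (T5) to the sampled rows, then (T4) to the sampled columns of row $I_0$, and then (T5) to the sampled entries of that row. Each column is sampled with probability at least $1/2$. By symmetry and (T2),
$$H(B_{I_0},\dots,B_{I_T}\mid\mathcal E)\le2(T+1)(n+1)\int_0^1\!\!\int_0^1\psi(e(p,q))\,dp\,dq.\tag{7}$$

Now consider the noiseless instance
$$\mu=(1-p)\,\delta_{h_*^\sigma}+\frac pT\sum_{i=1}^T\delta_{h_i^\sigma},\qquad P=(1-q)\,\delta_{x_1}+\frac qn\sum_{j=1}^n\delta_{x_j}.$$
With probability $pq$, the strong task and the test input both come from the second components. On that event, identify them with row $I_0$ and column $J_0$.

The learner's data can then be simulated from the listed information. Weak task $t$ is row $I_t$ if $t$ is retained, and otherwise has the known values $z$. Strong input $i$ is $x_{J_i}$ if $i$ is retained. Otherwise it is $x_1$, whose label is in $\mathcal E$. Thus every learner has error at least $pq\,e(p,q)$ on average over $\sigma$, and $e(p,q)\le r/(pq)$.

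A direct calculation gives
$$\int_0^1\!\!\int_0^1\min\{1,r/(pq)\}\,dp\,dq=r(1+\lambda+\lambda^2/2).$$
By (T2) with $s=r$, we have $\psi(e)\le\lambda e+r$. Combining this with (5)–(7) gives $|S|\le2T+c\,Tn\,r\log^3(2n)$. By (5), $T\le8Tnr$, so the term $2T$ can be absorbed.

**The second bound.** Take $S$ and $x_1,\dots,x_b$ attaining $V(a,b)$, and define the random $a\times b$ table $B$ in the same way. Draw $I_0,\dots,I_T$ uniformly from $[a]$. Draw $J_{ti}$ uniformly from $[b]$ for $0\le t\le T$ and $0\le i\le m$. Let $W_{ti}=B_{I_tJ_{ti}}$, and let $\mathcal E$ consist of all these indices and the first column of $B$.

One task visits a given cell with probability at least $\frac1{2a}\min\{1,m/b\}$. Our assumptions give $\frac Ta\min\{1,m/b\}\ge1$. So each cell is visited with probability at least $1-e^{-1/2}\ge1/3$, and
$$H(W\mid\mathcal E)\ge(|S|/3-T)\log2.$$

Let $e(q)$ be the least error probability for guessing $W_{00}$ from $\mathcal E$ when each other entry of $W$ is revealed independently with probability $q$. By (T5), symmetry and (T2),
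$$H(W\mid\mathcal E)\le(T+1)(m+1)\int_0^1\psi(e(q))\,dq.$$
Let $\mu$ be uniform on the $a$ rows, and let $P=(1-q)\delta_{x_1}+\frac qb\sum_j\delta_{x_j}$. Simulate example $i\ge1$ of task $t$ by $(x_{J_{ti}},W_{ti})$ if that entry is revealed, and by $x_1$ with its known label otherwise. This supplies enough strong examples because $n\le m$. As before, $q\,e(q)\le r$.

Since $\int_0^1\min\{1,r/q\}\,dq=r(1+\lambda)$, we get $|S|\le3T+c\,Mr\log^2(2n)$. Finally, $T\le M/n\le8Mr$. ∎

### Proof of Theorem 7

The lower bound follows from Proposition 6 and $R_\kappa\ge R_1$.

For the upper bound, assume $n\ge8$. The excess risk of a classifier is at most its probability of disagreeing with $h_0$. By Propositions 4 and 5, the best guess of $h_0(X)$ is wrong with probability at most $c\,\kappa^{-4}\Lambda^2L^2\Phi$. This holds for every finitely supported prior, so the reduction in Section 3.1 completes the proof. ∎

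### Proof of Theorem 8

The lower bound holds because noiseless instances are agnostic instances. For the upper bound, assume $n\ge8$ and again fix a finitely supported prior.

For each instance choose a class, and for each task choose a member of that class, so that the benchmark is attained up to an arbitrarily small amount. Let $h_t$ be the member chosen for task $t$. Given the instance, these are independent and identically distributed members of one class, so Proposition 3 applies.

Let $\bar x$ be $n$ fresh inputs. For $1\le t\le T$, let $A_t=h_t(\bar x)$, and let $y_t$ be labels for $\bar x$ drawn from task $t$. For $i\le m'$, let $\mathcal E_{ti}$ consist of $U$, $\bar x$, $D_{<t}$ and the first $i-1$ examples of $D_t$. Put
$$\iota_{ti}=I(A_{tj};y_{tj}\mid\mathcal E_{ti}),$$
which does not depend on $j$.

Exchange $(x_j,y_{tj})$ with the $i$th example of $D_t$. The conditioning becomes $\mathcal E'_{ti}$, consisting of $U$, a list of $n-1$ extra inputs, all earlier weak examples, and $X_{ti}$. Hence
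$$\iota_{ti}\le I(\Xi;Y_{ti}\mid\mathcal E'_{ti})+H\big(h_t(X_{ti})\mid U,\Xi,X_{ti}\big).$$
The first terms sum to at most $H(\Xi\mid U)$. By Proposition 3 and (T2), each second term is at most $48\Lambda^2L^2\Phi+1/n$. We can therefore choose an index $i_t$ for each $t$ such that
$$\frac1T\sum_t\iota_{ti_t}\le c\Lambda^2L^2\Phi.\tag{8}$$

Using independent seeds, draw $\hat y_t$ from the conditional law of $y_t$ given $\mathcal E_{ti_t}$. Let $\mathcal P_{tj}=(\bar x,\hat y_{<t},\hat y_{t,<j})$ and $\iota'_{tj}=I(A_{tj};\hat y_{tj}\mid\mathcal P_{tj})$. The first row of $A$ has $n$ bits, and (T3) applies to the other rows given the first. By the chain rule,
$$\frac1{Tn}\sum_{t,j}\iota'_{tj}\le\frac{H(A\mid\bar x)}{Tn}\le\frac1T+2L\Phi.\tag{9}$$

Draw $A'_{tj}$ independently from the conditional law of $A_{tj}$ given $\mathcal P_{tj}$. Apply (T1) first given $\mathcal P_{tj}$, and then given $\mathcal E_{ti_t}$. This gives
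$$\begin{aligned}
\mathbb P(A'_{tj}\ne\hat y_{tj})&\le\mathbb P(A_{tj}\ne\hat y_{tj})+\sqrt{\iota'_{tj}/2}\\
&\le\mathbb P(A_{tj}\ne y_{tj})+\sqrt{\iota_{ti_t}/2}+\sqrt{\iota'_{tj}/2}.
\end{aligned}$$

The left side is the error of a valid learner. Indeed, as in Claim 1, we may replace $\hat y_t$ by $y_t$, then task $t$ by the strong task, and then $x_j$ by the test input. The resulting rule uses only $U$, $D_{<t}$, the strong sample and the test input.

The average of $\mathbb P(A_{tj}\ne y_{tj})$ is the prior average of the benchmark, up to the arbitrarily small slack. Averaging over $t$ and $j$ and using (8), (9) and Jensen's inequality proves the theorem. ∎

## Appendix B. Proofs for Section 4

We use that $2^{V(a,b)}$ is at most the number of possible tables on the worst choice of inputs.

**Corollary 9.** Each cell is determined by the sign of a quadratic polynomial. The variables can be the heads and the feature vectors, or the heads and the linear map. So $v=k(a+\min\{b,p\})$ variables suffice. By Warren's bound in the form of [19], $N\ge v$ quadratic polynomials in $v$ variables have at most $(16eN/v)^v$ sign patterns. Hence $V(a,b)\le cv$.

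Conversely, take standard basis vectors as inputs. If $a,b,p\ge k$, we can shatter $k$ rows across $\min\{b,p\}$ columns by varying the feature map. We can also shatter $k$ columns across $a$ rows by varying the heads. The zero head gives $V^\circ=V$. Thus $V^\circ(T,n)\asymp k(T+n)$, and the numerator of the second term in (1) lies between $kp$ and $ck(T+p)$. Since $kT/M\le k/n$, the result follows. ∎

**Corollary 10.** Order the rows of an $a\times b$ table so that each is as far as possible from the earlier ones in normalized Hamming distance. If row $i$ is at distance $\delta_i>0$, then the first $i$ rows are $\delta_i$-separated. Haussler's packing bound [20] gives $i\le e(d+1)(2e/\delta_i)^d$, so $\delta_i\le c\,i^{-1/d}$.

Describe the table by the row order, a nearest earlier row for each row, and the cells where each row differs from that neighbor. Compare the first row with zero. There are at most $c\,b\,a^{1-1/d}\log(2a)$ such cells, and so
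$$V(a,b)=\widetilde O(a+b\,a^{1-1/d}).$$
Also $V(a,b)\le aC$, by considering one row at a time. Substitute into (1), using $V^\circ\le V$ and $\min\{a^{-1/d},aC/M\}\le(C/M)^{1/(d+1)}$. ∎

**Corollary 11.** Disjoint sets have VC dimension at most $1$, and unions of $s$ intervals have VC dimension $2s$. Also $1/T=m/M\le\sqrt{s/M}$. So Corollary 10 gives the upper bound.

For the lower bound, take $a=\lfloor\sqrt{M/s}\rfloor\le T$ and $b=as$, so that $ab\le M$. Give each row its own $s$ inputs. These $as\ge\sqrt{Ms}/2$ cells are shattered. Combine this with (2). ∎

**Corollary 12.** For each $N\le C$, choose $\Gamma_N\subseteq[N]\times[C]$ by including each pair independently with probability $N^{-\alpha}$. A binomial variable $Z$ satisfies $\mathbb P(Z\ge2\mathbb EZ+s)\le e^{-s}$. By a union bound, with probability at least $1-(C^2-1)^{-2}$, all nonempty $I\subseteq[N]$ and $J\subseteq[C]$ satisfy
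$$|\Gamma_N\cap(I\times J)|\le2N^{-\alpha}|I||J|+3(|I|+|J|)\log C.$$
By Chebyshev's inequality, $|\Gamma_N|\ge N^{1-\alpha}C/2$ with probability at least $1-4/C$. Fix sets with both properties.

For every $N\le C$ and every subset of $\Gamma_N$, include in $\mathbb H$ the class consisting of its $N$ rows and the zero classifier. An $a\times b$ table is specified by $N$, the identities of its rows, and a subset of $\Gamma_N\cap(I\times J)$ with $|I|\le\min\{a,N\}$ and $|J|\le b$. Therefore
$$V(a,b)\le2a^{1-\alpha}b+c(a+b)\log C.$$
Taking $N=T$ and the $n$ fullest columns gives $V^\circ(T,n)\ge T^{1-\alpha}n/2$. The second term in (1) is at most $TC/M\le1/n$. This proves the rate.

Finally, $\Gamma_1$ is complete, so every classifier on $[C]$ occurs. With a uniformly random classifier and uniform $P$, a sample of $n\le C/2$ strong labels leaves error at least $1/4$. ∎

**Corollary 13.** The function $V$ is nondecreasing in each argument. The density $V(a,b)/(ab)$ is nonincreasing, as one sees by keeping the fullest rows or columns of a shattered set. So increasing the number of tasks from $T$ to $M/n$ does not increase the first term of (1).

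The new rectangles in the second term have $T<a\le M/n$. For these, put $b'=\max\{b,n\}$. Then $ab'\le M$, and
$$\frac{V(a,b)}M\le\frac{V(a,b')}{ab'}\le\frac{V(T,n)}{Tn}.$$
Each term of $\Phi(M/n,n,n)$ is therefore at most $\Phi(T,m,n)$. ∎

## Appendix C. Probabilistic Tools

Let $\psi$ denote the binary entropy function.

**(T1) Pinsker's inequality.** Given $\mathcal E$, the total variation distance between the joint law of $(\Xi,Y)$ and the product of its marginals has mean at most $\sqrt{I(\Xi;Y\mid\mathcal E)/2}$. If $Y$ is a bit, then also
$$\mathbb E\big(\mathbb E[Y\mid\mathcal E,\Xi]-\mathbb E[Y\mid\mathcal E]\big)^2\le I(\Xi;Y\mid\mathcal E)/2.$$

**(T2) Fano's inequality.** If a bit $A$ can be guessed from $\mathcal E$ with error probability $p$, then $H(A\mid\mathcal E)\le\psi(p)$. For every $s\in(0,1]$,
$$\psi(p)\le p\log(1/p)+p\le p\log(1/s)+s.$$

**(T3) Sauer's lemma.** A subset of $\{0,1\}^N$ with VC dimension at most $V$ has at most $\sum_{i\le V}\binom Ni\le n^V(1+1/n)^N$ elements. Its log-cardinality is therefore at most $V\log n+N/n$.

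**(T4) Shearer's inequality.** Let $S$ be a random set of coordinates, independent of $(W,\mathcal E)$, that contains each coordinate with probability at least $\rho$. Then $H(W_S\mid S,\mathcal E)\ge\rho\,H(W\mid\mathcal E)$.

**(T5) The area identity.** Let $S_q$ contain each coordinate independently with probability $q$, independently of $(W,\mathcal E)$. Then
$$H(W\mid\mathcal E)=\sum_i\int_0^1H\big(W_i\mid\mathcal E,S_q,W_{S_q\setminus\{i\}}\big)\,dq.$$
To see this, give the coordinates independent uniform arrival times in $[0,1]$ and apply the chain rule in order of arrival.

The last tool converts a low-entropy summary into accurate prediction from noisy labels.

**Lemma 14.** *Let $A$ and $Y$ be bits with $\mathbb P(Y\ne A\mid A,\mathcal E)\le(1-\kappa)/2$. Then, for every discrete random variable $\Xi$,*
$$\operatorname{var}(A\mid\mathcal E)\le\frac{I(\Xi;Y\mid\mathcal E)}{2\kappa^2}+\frac2\kappa\operatorname{var}(A\mid\mathcal E,\Xi).$$

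*Proof.* Let $p=\mathbb E[A\mid\mathcal E]$ and $\tilde p=\mathbb E[A\mid\mathcal E,\Xi]$. Write $v=\operatorname{var}(A\mid\mathcal E)$, $w=\operatorname{var}(A\mid\mathcal E,\Xi)$ and $\iota=I(\Xi;Y\mid\mathcal E)$.

Given $\mathcal E$, the mean of $Y$ is larger by at least $\kappa$ when $A=1$ than when $A=0$. Hence
$$\kappa v\le\mathbb E[(A-p)Y]=\mathbb E[(\tilde p-p)Y]+\mathbb E[(A-\tilde p)Y].$$
The first term equals $\mathbb E\big[(\tilde p-p)(\mathbb E[Y\mid\mathcal E,\Xi]-\mathbb E[Y\mid\mathcal E])\big]$. Since $\mathbb E(\tilde p-p)^2\le v$, Cauchy–Schwarz and (T1) bound it by
$$\sqrt{v\iota/2}\le\frac{\kappa v}{2}+\frac{\iota}{4\kappa}.$$
The second term is at most $\mathbb E(A-\tilde p)_+=\mathbb E[\tilde p(1-\tilde p)]=w$. Rearranging proves the lemma. ∎
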